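# Minimal State Dimensions of Multiscale Autoregressive Models: Every Trade-off Occurs

Claude

*Autonomous unpublished manuscript*

Abstract— **A multiscale autoregressive (MAR) process has one state dimension for each latent vertex of its index tree. We ask whether, for a given covariance at the leaves, these dimensions can be minimized simultaneously, and if not, which trade-offs among them occur. On any tree whose latent vertices have degree at least four, we show that every nonempty finite antichain of integer vectors is, up to translation, exactly the set of minimal dimension vectors of some leaf covariance. On any tree at all, the sets of branching vertices that can be minimized together form an arbitrary simplicial complex. Minimizing the total state dimension is NP-hard on binary trees. Finally, the trade-off inflates the state at a vertex of degree $d$ by a factor of at most $d-1$, and this factor can be forced at all vertices but one.**

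## I. Introduction

A basic fact of realization theory is that a Gaussian time series has well-defined minimal state dimensions. The dimension needed at a given time is the rank of the covariance between past and future, and one model attains these ranks at all times [1], [15].

Multiscale autoregressive (MAR) processes replace the time axis with a tree, and the data sit at the leaves. Saunderson, Chandrasekaran, Parrilo and Willsky [10] proposed a semidefinite program (SDP) that fits such a process by penalizing a weighted convex surrogate for its state dimensions. They judge the SDP by whether it returns the state dimensions of the process that generated the data. This raises a prior question: does a leaf covariance determine its most economical state dimensions at all?

*Definition 1:* Let $\Sigma\succ0$ be a covariance on the leaves of a tree $\mathcal T$ with latent vertex set $\mathcal H$. Let $\mathcal D(\Sigma)$ be the set of $n\in\mathbb N^{\mathcal H}$ such that some MAR process on $\mathcal T$ has leaf covariance $\Sigma$ and state dimension at most $n_v$ at each $v\in\mathcal H$. The *frontier* $\mathcal F(\Sigma)$ is the set of coordinatewise minimal elements of $\mathcal D(\Sigma)$. The *local minimum* at $v$ is $m_v=\min\{n_v:n\in\mathcal D(\Sigma)\}$.

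The dimensions can be minimized simultaneously when the frontier is the single point $m$. In general the frontier is a nonempty finite *antichain*, that is, a set of pairwise incomparable vectors. Our main result, Thm. 2, shows that up to translation nothing more can be said if all latent vertices have degree at least four. This covers the quadtrees used in image processing. Thm. 3 treats arbitrary trees, and Thm. 1 gives the sharp bound on how far the frontier can extend from $m$.

The proof of the main result has two parts:

1) we encode subspaces on which given bilinear forms vanish as savings in state dimension, and
2) we encode the independent sets of any graph as such subspaces, using only three skew-symmetric forms per vertex.

Irving and Willsky [7], Frakt and Willsky [6], and Tucker [13] developed stochastic realization theory for MAR processes. The construction in [7] stacks one predictor for each child of a vertex, and our upper bound in Thm. 1 borrows that idea. Guarantees for learning latent trees typically assume scalar states [10] or a common state dimension with rank conditions [2], which leaves no room for a trade-off. Shiers et al. [12] describe the covariances realizable with all states scalar. We know of no earlier description of how the minima at different vertices interact.

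For linear codes on trees the corresponding question has a positive answer: one realization minimizes all state spaces [5] and all local constraint codes [8]. When the tree is a star, our problem is minimum rank (block) factor analysis [11], which is computationally hard [14] but involves only one state dimension.

The analogy between independent sets and isotropic subspaces is developed by Bei et al. [3], who use one skew-symmetric form for each edge of a graph. Our choice of a generic form uses a dimension count in the style of Buhler, Gupta and Harris [4]. Reineke [10a] proved a universality theorem of a related kind for configurations of subspaces.

Sec. II fixes notation and Sec. III bounds the frontier. Sec. IV carries out the first encoding. Sec. V carries out the second and proves the universality theorems. Sec. VI discusses where the trade-off comes from and what it means for modeling.

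## II. Preliminaries

### A. Trees and MAR Processes

The non-leaf vertices of $\mathcal T$ are *latent*, and $d_v\ge2$ denotes the degree of a latent vertex $v$. We call $v$ a *junction* if $d_v\ge3$. The *branches* at $v$ are the $d_v$ components of $\mathcal T-v$.

Given a root $r$, an MAR process is defined by $x_r\sim\mathcal N(0,R)$ and
$$x_v=A_vx_{\mathcal Pv}+w_v,\qquad w_v\sim\mathcal N(0,Q_v),$$
where $\mathcal Pv$ is the parent of $v$, and $x_r$ and the $w_v$ are independent. Leaves may be vector valued. Unlike [10], we place no rank condition on the $A_v$. We also allow singular $R$ and $Q_v$, but Prop. 2 shows that our examples do not depend on this.

Equivalently, an MAR process is a zero-mean Gaussian family in which, for each latent $v$, the branches at $v$ are conditionally independent given $x_v$. The choice of root is therefore immaterial.

Let $y,y'$ be linear functions of single leaves. Conditional independence gives
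$$\mathbb E[yy']=\mathbb E\big[\,\mathbb E[y\mid x_v]\;\mathbb E[y'\mid x_w]\,\big] \tag{1}$$
in each of two cases:

- $v=w$, and $y,y'$ lie in different branches at $v$;
- $v\ne w$, $y$ lies in a branch at $v$ not containing $w$, and $y'$ lies in a branch at $w$ not containing $v$.

### B. Normalized Form

Discard redundant coordinates and whiten every variable, including the leaves. Each edge $uv$ then carries a contraction $\Gamma_{uv}=\mathbb E[x_ux_v^T]$, and the covariance of two variables is the product of these matrices along the path between them. Conversely, any family of contractions defines an MAR process, with $A_v=\Gamma_{v,\mathcal Pv}$ and $Q_v=I-A_vA_v^T$.

The cross-covariance between the leaves on the two sides of an edge $e$ factors as
$$\Sigma_e=F\,\Gamma_eH^T, \tag{2}$$
where $F$ depends only on the edges on one side and $H$ only on those on the other. No other block of $\Sigma$ involves $\Gamma_e$. By (2), $\operatorname{rank}\Sigma_e\le m_v$ for each latent endpoint $v$ of $e$.

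## III. The Range of the Trade-off

*Theorem 1:* Let $\mathcal T$ be any tree.

1) For every $\Sigma$ and every $n\in\mathcal F(\Sigma)$, we have $m_v\le n_v\le(d_v-1)m_v$ for all $v\in\mathcal H$.
2) If $\mathcal T$ has a junction, there is a $\Sigma$ with scalar leaves such that all $m_v=1$ and $\mathcal F(\Sigma)=\{n^o: o\text{ a junction}\}$, where $n^o_o=1$ and $n^o_v=d_v-1$ for $v\neq o$.

In particular, the frontier is a single point for every $\Sigma$ if and only if $\mathcal T$ has at most one junction.

*Proof:* 1) Take a normalized realization with dimensions $n$, and fix $v$. For each edge $e$ at $v$ in turn, replace $\Gamma_e$ by $\Pi_F\Gamma_e\Pi_H$, where $\Pi_F,\Pi_H$ are the orthogonal projections onto the row spaces of the matrices in (2). This preserves $\Sigma$, and the new matrix is a contraction of rank $\operatorname{rank}\Sigma_e\le m_v$.

Now root the tree at a neighbor of $v$. The descendants of $v$ depend on $x_v$ only through the $d_v-1$ vectors $\Gamma_{uv}x_v$, with $u$ a child of $v$. Replace $x_v$ by a basis for the span of their entries. This has at most $(d_v-1)m_v$ elements and no other dimension changes, so minimality of $n$ gives the bound.

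2) Set $\Sigma_{ij}=2^{\operatorname{dist}(i,j)}$ for distinct leaves $i,j$, and $\Sigma_{ii}=\lambda$ with $\lambda$ large. For a latent vertex $o$, let $a_i=2^{\operatorname{dist}(i,o)}$. Then $\Sigma-aa^T$ is positive definite and block diagonal with respect to the branches at $o$. So there is a realization rooted at $o$ in which $x_o$ is scalar and every other state consists of all the leaves below it. Hence $m_o=1$.

Consider any realization. For each branch $\beta$ at $v$, pick a leaf $i$ in it and set $\zeta_{v\beta}=2^{-\operatorname{dist}(i,v)}\mathbb E[x_i\mid x_v]$. By (1), these $d_v$ variables have covariance $\mathbf 1\mathbf 1^T+\operatorname{diag}(\delta)$ for some vector $\delta$.

Suppose $n_v\le d_v-2$. Then the kernel of this matrix has dimension at least two, so it contains some $c\ne0$ with $\mathbf 1^Tc=0$. Such a $c$ has at least two nonzero entries, and $\delta_\beta c_\beta=0$ for all $\beta$. Thus at least two of the $\zeta_{v\beta}$ have variance one.

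If this happens at two vertices $v\ne w$, choose at each of them such a branch not containing the other vertex. By (1), we obtain two variables of variance one with covariance $2^{\operatorname{dist}(v,w)}>1$, which is impossible. So every element of $\mathcal D(\Sigma)$ dominates some $n^o$. Conversely, for each junction $o$ some frontier point has $n_o=1$. That point has $n_v\geq d_v-1$ for all $v\ne o$, and so equals $n^o$ by part 1.

For the last assertion, part 1 fixes $n_v=m_v$ on the frontier when $d_v=2$, and part 2 gives one frontier point for each junction. ∎

*Example:* On the tree with two latent vertices and sibling pairs $\{1,2\}$ and $\{3,4\}$, the construction gives, after scaling,
$$\Sigma=\begin{bmatrix}8&1&2&2\\1&8&2&2\\2&2&8&1\\2&2&1&8\end{bmatrix},\qquad \mathcal F(\Sigma)=\{(1,2),(2,1)\}.$$
Either state can be scalar, but two scalar states would need a correlation of $2$.

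## IV. From Bilinear Forms to Covariances

*Definition 2:* A *system of forms* on $\mathcal T$ consists of

- a Euclidean space $E_v$ for each latent $v$, with $E_v=0$ if $d_v=2$;
- one skew-symmetric form on $E_v$ if $d_v=3$, and three if $d_v\ge4$;
- a bilinear form $B_{vw}=B_{wv}^T$ on $E_v\times E_w$ for each pair $v\neq w$, adjacent or not.

Spaces and forms that we leave unspecified are zero. A tuple of subspaces $U_v\subseteq E_v$ is *isotropic* if each skew-symmetric form at $v$ vanishes on $U_v\times U_v$ and each $B_{vw}$ vanishes on $U_v\times U_w$.

*Proposition 1:* For every system of forms there are $\Sigma\succ0$ and $b\in\mathbb N^{\mathcal H}$ such that $n\in\mathcal D(\Sigma)$ if and only if some isotropic tuple satisfies
$$n_v\ge b_v-\dim U_v\quad\text{for all }v\in\mathcal H. \tag{3}$$

The proof occupies the rest of this section.

### A. The Covariance

Root the tree at a leaf $o$. For each junction $v$, choose $q_v=\min\{d_v-1,3\}$ distinct children. At some leaf in the subtree of the $i$th chosen child, place a block of coordinates $y_{vi}\in E_v$. We call it the $i$th *slot* of $v$. A leaf may hold several slots.

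Let $y$ be the vector of all slots, and let $Y=\bigoplus_{v,i}E_v$ be its space of coefficients. Let $Y_v\subseteq Y$ correspond to the slots located in the subtree of $v$. Let $K_v\subseteq Y$ consist of the vectors equal to $(z,\dots,z)$ on the slots of $v$, for some $z\in E_v$, and zero elsewhere. Write $K=\bigoplus_vK_v$, and write $K_{<v}$ for the sum over proper descendants of $v$.

A junction outside the subtree of $v$ has at most one slot in that subtree. Therefore
$$Y_v\cap K=K_v\oplus K_{<v}. \tag{4}$$
We set $b_v=\dim Y_v-\dim K_{<v}$.

Index the skew-symmetric forms at $v$ as matrices $\Omega^v_{ij}$ with $1\le i<j\le q_v$, and put $\Omega^v_{ji}=(\Omega^v_{ij})^T$. With $s=(1,-1,0)$, define a symmetric matrix $C$ on $Y$ by
$$C_{vi,vi}=0,\qquad C_{vi,vj}=\Omega^v_{ij}-\epsilon I\ \ (i\ne j),\qquad C_{vi,wj}=s_is_jB_{vw}\ \ (v\ne w).$$
Let the columns of $P$ form a basis of $K^\perp$. The joint covariance of $y$ and the variable $y_o$ at the leaf $o$ is
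$$\Sigma=\begin{bmatrix}C+\lambda I&P\\P^T&\lambda I\end{bmatrix}. \tag{5}$$
A leaf left without coordinates receives an independent scalar, which does not affect $\mathcal D(\Sigma)$.

Choose $\epsilon>0$ so small that the following holds. Whenever all the forms have operator norm at most $3\epsilon$ on a tuple of subspaces, there is an isotropic tuple with the same dimensions. Such an $\epsilon$ exists because there are finitely many dimension vectors and each product of Grassmannians is compact. We choose $\lambda$ in Sec. IV-C.

### B. A Realization Gives an Isotropic Tuple

Given a realization of $\Sigma$ with dimensions at most $n$, consider the linear map
$$c\mapsto\mathbb E[c^Ty\mid x_v]$$
on $Y_v\cap K_{<v}^\perp$, a space of dimension $b_v$. Its rank is at most $n_v$.

If $c$ is in the kernel, then $c^Ty$ is uncorrelated with $y_o$ by (1). So $c\in K$, and then $c\in K_v$ by (4). The kernel is therefore $\{(z,\dots,z):z\in U_v\}$ for a subspace $U_v\subseteq E_v$, and (3) holds.

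Put $\zeta_{vi}(z)=\mathbb E[z^Ty_{vi}\mid x_v]$. For a unit vector $z\in U_v$ we have $\sum_i\zeta_{vi}(z)=0$. Hence (1) and skew-symmetry give
$$\mathbb E[\zeta_{vi}(z)^2]=-\sum_{j\ne i}z^T(\Omega^v_{ij}-\epsilon I)z=(q_v-1)\epsilon\le2\epsilon .$$
By (1) and the Cauchy–Schwarz inequality, $|z^T\Omega^v_{ij}z'|\le3\epsilon$ for unit vectors $z,z'\in U_v$.

For junctions $v\ne w$, choose $i,j\in\{1,2\}$ so that $y_{vi}$ is in a branch at $v$ not containing $w$, and $y_{wj}$ is in a branch at $w$ not containing $v$. Then (1) gives $|z^TB_{vw}z'|\le2\epsilon$ for unit vectors $z\in U_v$ and $z'\in U_w$. By the choice of $\epsilon$, some isotropic tuple has the same dimensions as $(U_v)$.

### C. An Isotropic Tuple Gives a Realization

Let $(U_v)$ be isotropic, let $\Pi_v$ be the orthogonal projection onto $U_v$, and let $\Omega^v_i=\sum_{j\ne i}\Omega^v_{ij}$. Form $W$ from $C$ by inserting the diagonal blocks
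$$W_{vi,vi}=(q_v-1)\epsilon I-\Omega^v_i\Pi_v-(\Omega^v_i\Pi_v)^T+\mu(I-\Pi_v). \tag{6}$$

Let $N\subseteq K$ be the sum over $v$ of the spaces $\{(z,\dots,z):z\in U_v\}$. Then $WN=0$. Indeed, for $z\in U_v$, block row $vi$ gives $\Pi_v\Omega^v_iz$, which vanishes by isotropy. The rows belonging to other junctions give zero because $\sum_{i\le q_v}s_i=0$.

By isotropy, the compression of $W$ to $Y'=\bigoplus_{v,i}U_v$ is $\bigoplus_v\epsilon(q_vI-\mathbf 1\mathbf 1^T)\otimes I$. This is positive definite on $Y'\cap N^\perp$. The parameter $\mu$ multiplies the projection onto $(Y')^\perp$. Taking a Schur complement shows that, for large $\mu$, $W\succeq0$ with kernel exactly $N$.

Let $\eta\sim\mathcal N(0,W)$ and $\eta_o=P^TW^+\eta$. Since $K^\perp\subseteq N^\perp$, we have $\mathbb E[\eta\eta_o^T]=P$. For large $\lambda$, the difference between $\Sigma$ and the covariance of $(\eta,\eta_o)$ is positive definite and block diagonal, so independent noise at the leaves can supply it. One $\lambda$ suffices for the whole proposition, because we need only one tuple for each of finitely many dimension vectors.

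It remains to realize $(\eta,\eta_o)$. For a subspace $S\subseteq Y$ write $\eta(S)=\{c^T\eta:c\in S\}$. Let $x_v$ be a basis of
$$\mathcal X_v=\eta(Y_v)\ominus\eta(K_{<v}),$$
where $\ominus$ denotes the orthogonal complement with respect to covariance. By (4), $\dim\mathcal X_v=b_v-\dim U_v$.

To check conditional independence, note that $\eta(K_w)$ is orthogonal to $\eta_o$ and to every slot of every junction other than $w$. For each child $u$ of $v$, put $\mathcal Z_u=\eta(Y_u\cap K)$. These spaces are mutually orthogonal and sum to $\eta(K_{<v})$.

- All variables in the branch of $u$ lie in $\eta(Y_u)$. This space is contained in $\eta(Y_v)$ and is orthogonal to $\mathcal Z_{u'}$ for $u'\ne u$. It is therefore contained in $\mathcal X_v\oplus\mathcal Z_u$.
- All variables in the parent branch at $v$ are orthogonal to every $\mathcal Z_u$. For the states of latent ancestors of $v$ this holds by definition. Every other variable there is a function of $\eta_o$ or of slots located outside the subtree of $v$.

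After projecting out $\mathcal X_v$, the branches at $v$ are thus mutually orthogonal. This proves Prop. 1. ∎

## V. Universality of the Frontier

### A. Independent Sets from Three Forms

The following lemma is the main technical step.

*Lemma 1:* Let $G$ be a finite graph whose nodes are partitioned into classes $G_v$, possibly empty. There are spaces $E_v$ with three skew-symmetric forms each, bilinear forms $B_{vw}$, and an integer $L$ such that:

1) for every independent set $J$ of $G$, some isotropic tuple has $\dim U_v=L|G_v|+|J\cap G_v|$ for all $v$;
2) for every isotropic tuple, some independent set $J$ has $\dim U_v\le L|G_v|+|J\cap G_v|$ for all $v$.

*Proof:* Choose positive integers $L,h$ with
$$\tbinom h2>(2L+1)|G|,\qquad 10\,|G|\,h\le L. \tag{7}$$
This is possible with $L$ large and $h$ of order $\sqrt L$.

Give each node $g$ two summands, $X_g=\mathbb R^{L+1}$ and $X_g'=\mathbb R^L$, and let $E_v=\bigoplus_{g\in G_v}(X_g\oplus X'_g)$. Write its elements as $f=(\alpha_g,\beta_g)_g$, and define
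$$\omega_1(f,f')=\sum_g\sum_{k=1}^L(\alpha_{g,k}\beta'_{g,k}-\alpha'_{g,k}\beta_{g,k}),$$
$$\omega_2(f,f')=\sum_g\sum_{k=1}^L(\alpha_{g,k+1}\beta'_{g,k}-\alpha'_{g,k+1}\beta_{g,k}).$$
Let $B_{vw}(f,f')=\sum\langle\alpha_g,\alpha'_{g'}\rangle$, summed over the edges $gg'$ with $g\in G_v$ and $g'\in G_w$.

Call two summands of $E_v$ *linked* if they are $X_g,X'_g$, or if they are $X_g,X_{g'}$ for an edge $gg'$. We will choose $\omega_3$ in the space $\Lambda$ of skew-symmetric forms whose only nonzero blocks join linked summands. For $J\subseteq G$, put
$$V_v(J)=\bigoplus_{g\in G_v\cap J}X_g\ \oplus\bigoplus_{g\in G_v\setminus J}X'_g .$$
If $J$ is independent, these subspaces form an isotropic tuple. This proves part 1.

*Choice of $\omega_3$.* Let $Z$ be the nilpotent shift on $E_v$ given by $(Z\alpha)_k=\alpha_{k+1}$ and $(Z\beta)_k=\beta_{k-1}$, with out-of-range entries zero. Let $E^\circ$ be the subspace on which $\alpha_{g,1}=\beta_{g,L}=0$ for all $g$. Then $Z$ is injective on $E^\circ$, and
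$$\omega_1(Zf,f')=\omega_2(f,f')\qquad(f\in E^\circ,\ f'\in E_v). \tag{8}$$

Call $f$ *mixed* if $f,Zf,\dots,Z^{h-1}f\in E^\circ$ and $f$ has nonzero components in two linked summands. In each of those summands, the components of $f,\dots,Z^{h-1}f$ are nonzero, and hence linearly independent because $Z$ is nilpotent. Choose functionals $\phi_i$ dual to them on the first summand and $\psi_j$ dual to them on the second. The forms $\phi_i\wedge\psi_j\in\Lambda$ show that the $\binom h2$ equations
$$\omega_3(Z^if,Z^jf)=0\qquad(0\le i<j<h) \tag{9}$$
are linearly independent conditions on $\omega_3$.

The pairs $(f,\omega_3)$ with $f$ mixed and (9) true therefore form a semialgebraic set of dimension at most $\dim E_v+\dim\Lambda-\binom h2<\dim\Lambda$. Fix $\omega_3$ outside its projection to $\Lambda$. Then no mixed vector satisfies (9).

Now let $(U_v)$ be isotropic. If $\dim U_v\le L|G_v|$, put $J_v=\emptyset$. At each remaining $v$ we construct $J_v\subseteq G_v$ as follows, writing $U=U_v$ and $\kappa=|G_v|$.

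*Step 1: $U$ is close to some $V_v(J_v)$.* Let $U^\perp\supseteq U$ be the orthogonal of $U$ under $\omega_1$. The radical of $\omega_1$ has dimension $\kappa$, so
$$\dim U^\perp-\dim U\le(2L+1)\kappa+\kappa-2\dim U\le2\kappa .$$
Hence $U\cap E^\circ$ has codimension at most $4\kappa$ in $U^\perp$. By (8), $Z$ maps $U\cap E^\circ$ into $U^\perp$. Imposing the conditions one at a time, we find that
$$U^*=\{f: Z^if\in U\cap E^\circ\text{ for }0\le i<h\}$$
has codimension at most $4\kappa h$ in $U$.

Every $f\in U^*$ satisfies (9), so none is mixed. A vector space is not a union of two proper subspaces. Thus, for each linked pair of summands, $U^*$ projects to zero in one of the two. Let $J_v$ be the set of $g$ for which $U^*$ has nonzero projection to $X_g$. Then $J_v$ is independent and $U^*\subseteq V:=V_v(J_v)$. Consequently
$$\dim(U\cap V)\ge\dim U-4\kappa h. \tag{10}$$

*Step 2: $\dim U\le\dim V$.* For $\tau\in\mathbb R$, the form $\omega_2-\tau\omega_1$ vanishes on $V\times V$. It therefore induces a map from $E_v/V$ to the dual of $V$. Identify $E_v/V$ with the sum of the summands not in $V$. The kernel of this map is the sum, over $g\in G_v\setminus J_v$, of the lines in $X_g$ spanned by $(1,\tau,\dots,\tau^L)$.

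The kernels for $L+1$ distinct values of $\tau$ are linearly independent, by the Vandermonde determinant. By (7) and (10), the image of $U$ in $E_v/V$ has dimension at most $L$, so it meets one of these kernels trivially. For that $\tau$, the image embeds in the dual of $V$. Since $U$ is isotropic, it lands in the annihilator of $U\cap V$. Therefore
$$\dim U-\dim(U\cap V)\le\dim V-\dim(U\cap V),$$
which gives $\dim U\le L\kappa+|J_v|$.

*Step 3: $J=\bigcup_vJ_v$ is independent.* By (7) and (10), $U\cap V$ has codimension at most $\kappa+4\kappa h\le L/2$ in $V$. Hence $\dim(U_v\cap X_g)>(L+1)/2$ for every $g\in J_v$.

Suppose $g\in J_v$ and $g'\in J_w$ are adjacent, with $v\ne w$. The vanishing of $B_{vw}$ makes $U_v\cap X_g$ and $U_w\cap X_{g'}$ orthogonal subspaces of $\mathbb R^{L+1}$, which their dimensions forbid. This proves part 2. ∎

### B. Vertices of Degree at Least Four

We can now prove the main result. For $\mathcal S\subseteq\mathcal H$, we regard $\mathbb N^{\mathcal S}$ as a subset of $\mathbb N^{\mathcal H}$ by padding with zeros.

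*Theorem 2:* Let $\mathcal S$ be a set of vertices of $\mathcal T$ of degree at least four, and let $\mathcal A\subset\mathbb N^{\mathcal S}$ be a nonempty finite antichain. There are $\Sigma\succ0$ and $t\in\mathbb Z^{\mathcal H}$ such that
$$\mathcal F(\Sigma)=t+\mathcal A .$$

*Proof:* Let $M$ bound all entries of the vectors in $\mathcal A$. Let $G$ be the complete multipartite graph with one part for each $a\in\mathcal A$, where that part has $M-a_v$ nodes in the class $G_v$ for each $v\in\mathcal S$. The independent sets of $G$ are exactly the subsets of single parts.

Apply Lem. 1, put $E_v=0$ for $v\notin\mathcal S$, and apply Prop. 1. Set $t_v=b_v-L|G_v|-M$ on $\mathcal S$ and $t_v=b_v$ elsewhere. Then $n\in\mathcal D(\Sigma)$ if and only if $n\ge t+a$ for some $a\in\mathcal A$. ∎

*Remark:* When all latent vertices have degree at least four, Thm. 2 classifies the frontiers up to translation. The translation cannot be dropped, because Thm. 1 requires a wide frontier to have large local minima.

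### C. Arbitrary Trees

A junction of degree three supplies only one skew-symmetric form. This is still enough for the following.

*Theorem 3:*

1) Let $\mathcal T$ be any tree, and let $\Delta$ be a simplicial complex on its junctions that contains all singletons. There is a $\Sigma\succ0$ such that, for each set $\mathcal J$ of junctions, some realization has $n_v=m_v$ for all $v\in\mathcal J$ if and only if $\mathcal J\in\Delta$.
2) Let $u_2,u_3$ be two junctions of any tree, let $\mathcal S$ be the set of its other junctions, and let $\mathcal A\subset\mathbb N^{\mathcal S}$ be a nonempty finite antichain. There is a $\Sigma\succ0$ for which the minimal elements of $\{n\in\mathcal D(\Sigma):n_{u_2}=m_{u_2},\,n_{u_3}=m_{u_3}\}$ form a translate of $\mathcal A$.
3) Computing $\min\{\sum_vn_v:n\in\mathcal D(\Sigma)\}$ for rational $\Sigma$ is NP-hard on complete binary trees, even when all the $m_v$ are supplied.

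*Proof:* In Prop. 1, a subspace isotropic for the forms at one vertex extends to an isotropic tuple by zeros. So $b_v-m_v$ is the largest dimension of such a subspace. If $v$ carries a single form $\omega$, that dimension is attained exactly when $U_v$ equals its own $\omega$-orthogonal. We then call $U_v$ *maximal*.

1) For each minimal non-face $\sigma=\{v_1,\dots,v_k\}$ of $\Delta$, introduce basis vectors $e_i^\sigma\in E_{v_i}$ for $i<k$ and $f_i^\sigma\in E_{v_i}$ for $i>1$. Set
$$\omega(e_i^\sigma,f_i^\sigma)=1\ \ (1<i<k),\qquad B_{v_iv_{i+1}}(e_i^\sigma,f_{i+1}^\sigma)=1\ \ (1\le i<k).$$
All pairings of basis vectors not determined by these are zero.

Suppose an isotropic tuple is maximal at every vertex of $\sigma$. The vector $e_1^\sigma$ is in the radical of $\omega$, so it lies in $U_{v_1}$. If $e_i^\sigma\in U_{v_i}$, then the $f_{i+1}^\sigma$-coordinate vanishes on $U_{v_{i+1}}$. For $i+1<k$ that coordinate is $\omega(e^\sigma_{i+1},\cdot)$, so maximality gives $e^\sigma_{i+1}\in U_{v_{i+1}}$. By induction, the $f_k^\sigma$-coordinate vanishes on $U_{v_k}$. But $f_k^\sigma$ is in the radical and hence in $U_{v_k}$, a contradiction.

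Conversely, let $\mathcal J\in\Delta$. For each $\sigma$ pick $v_j\in\sigma\setminus\mathcal J$, and select $e_i^\sigma$ for $i<j$ and $f_i^\sigma$ for $i>j$. The selected vectors span an isotropic tuple that is maximal at every vertex of $\mathcal J$.

2) Start from the forms used in Thm. 2, and keep only $\omega_1$ at each $v\in\mathcal S$, together with the $B_{vw}$. For $j=2,3$, let the vertex $u_j$ enforce $\omega_j$ as follows.

Put $E_{u_j}=\bigoplus_{v\in\mathcal S}(E_v\oplus E_v)$, with the form $\omega$ given on each summand by $\omega((z,p),(z',p'))=z^Tp'-p^Tz'$. Let $T_vz=(z,\tfrac12\Omega z)$ in the summand of $v$, where $\Omega$ is the matrix of $\omega_j$ at $v$. Then $\omega(T_vz,T_vz')=\omega_j(z,z')$. Set $B_{vu_j}(z,f)=\omega(T_vz,f)$.

For maximal $U_{u_j}$, the form $B_{vu_j}$ vanishes on $U_v\times U_{u_j}$ exactly when $T_vU_v\subseteq U_{u_j}$. A maximal subspace containing all the $T_vU_v$ exists exactly when $\omega_j$ vanishes on every $U_v$. So fixing $n_{u_2}$ and $n_{u_3}$ at their minima restores all three forms, and the proof of Thm. 2 applies.

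3) Given a graph with $k$ nodes, identify them with junctions of a complete binary tree of size $O(k)$. At these junctions put $E_v=\mathbb R$ with the zero skew-symmetric form, and let $B=(B_{vw})$ be the adjacency matrix. The isotropic tuples are the independent sets. The minimum total dimension is therefore $\sum_vb_v$ minus the independence number, while $m_v=b_v-\dim E_v$ is explicit.

It remains to make the constants in (5) explicit. The choice $\epsilon=1/4$ is valid, and we take the columns of $P$ to be $(1,-1)$ on the two slots of each node. Let $D$ be the diagonal indicator matrix of the complement of an independent set. In orthonormal sum and difference coordinates,
$$W=\mu D\ \oplus\ (\tfrac12I+\mu D+2B).$$
Since $\|B\|\le k$ and $B$ vanishes on the independent set, a Schur complement shows that the second block is at least $\tfrac14I$ when $\mu=18k^2$. Then $P^TW^+P\preceq8I$, and $\lambda=19k^2$ suffices. ∎

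## VI. Discussion

### A. The Role of Positivity

The trade-off comes entirely from the requirement that the edge matrices be contractions, that is, that noise covariances be positive semidefinite. For $0<\theta<1$, let $\Sigma^\theta$ be obtained from $\Sigma$ by multiplying the block of each pair of leaves $i,j$ by $\theta^{\operatorname{dist}(i,j)}$.

*Proposition 2:* Let $\Sigma\succ0$.

1) For $\theta$ close to one, $\mathcal D(\Sigma^\theta)=\mathcal D(\Sigma)$, and every point of this set is attained for $\Sigma^\theta$ with $R$ and all $Q_v$ positive definite.
2) For $\theta$ close to zero, $\mathcal F(\Sigma^\theta)$ is a single point.

*Proof:* 1) Replacing each $\Gamma_e$ by $\theta\Gamma_e$ turns a normalized realization of $\Sigma$ into one of $\Sigma^\theta$ with positive definite noise. For fixed $n$ and fixed diagonal blocks, the realizable covariances form a compact set, by Sec. II-B. So $n\notin\mathcal D(\Sigma)$ implies $n\notin\mathcal D(\Sigma^\theta)$ for $\theta$ near one. Only finitely many $n$ need checking, by Thm. 1 and the fact that $m_v$ is at most the total leaf dimension.

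2) Call a family of edge matrices, not necessarily contractions, a *formal realization* if its path products give the whitened off-diagonal blocks of $\Sigma$. Two formal realizations can be spliced across any edge. Indeed, if $\Sigma_e=F\Gamma_eH^T=F'\Gamma'_eH'^T$, use the first on one side, the second on the other, and $F^+\Sigma_e(H'^T)^+$ on $e$.

Splicing across each edge at $v$ in turn changes the dimension at $v$ alone. Formal dimension vectors are thus closed under coordinatewise minima, and there is a least one. For small $\theta$, multiplying its edge matrices by $\theta$ gives contractions that realize $\Sigma^\theta$. Conversely, every realization of $\Sigma^\theta$ gives a formal realization of $\Sigma$ after division by $\theta$. ∎

### B. Consequences for Modeling

Any procedure that sees only $\Sigma$ and $\mathcal T$ can recover, in the sense of [10], the processes at no more than one frontier point. This does not affect the scalar-state processes analyzed there, whose dimensions are already simultaneously minimal. For vector states, however, knowing that no state can be reduced without enlarging another does not identify the state dimensions.

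Nor can every frontier point be reached by tuning weights. Apply Thm. 2 to $\mathcal A=\{(0,3),(2,2),(3,0)\}$. The middle point is minimal, yet it minimizes no positively weighted sum of state dimensions. It would be missed even if such sums could be minimized exactly.

## VII. Conclusions

Minimal state dimensions are well defined for every leaf covariance only on trees with at most one junction. On other trees the trade-off can inflate a state by the factor $d_v-1$ and no more, and the sets of junctions that can be minimized together form an arbitrary simplicial complex. Among vertices of degree at least four, the frontier takes every possible shape.

For junctions of degree three, we obtained every shape only after holding two further junctions at their minima. We do not know whether that restriction can be removed. It would also be useful to know whether the total state dimension can be minimized efficiently when the degrees and the local minima are bounded, since our hardness proof uses states that grow with the tree.
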